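# Global guarantees for EM in convex classes of mixtures of experts, and the nonparametric evaluation of partially implemented treatment rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an individualized treatment rule (ITR) is followed in some unidentified patients, evaluating it requires fitting a mixture of experts, usually by the EM algorithm. The likelihood is not concave. We show that its local maxima are nevertheless harmless when the *unnormalized* mixture ranges over a convex class. For an ITR, it suffices to use convex classes for the odds of implementation and for usual care. For any covariate distribution, and any such class with a bounded normalizer and a finite entropy integral, every stationary point of the sample likelihood satisfies a Hellinger oracle inequality at the entropy rate of the class. Under an overlap condition, EM attains this accuracy from every starting point, up to an excess squared error of order $1/t$ after $t$ iterations. For softmax mixtures of arbitrarily many experts with bounded gates and density ratios, we prove a similar bound, depending on the starting weights, for an EM algorithm that reweights a fixed family of experts. Finally, we characterize the ITRs whose effect is identified when implementation and usual care are arbitrary functions of given covariates. For these ITRs, under further regularity and entropy conditions, we obtain root-$n$ efficient estimators.

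## 1 Introduction

Many individualized treatment rules (ITRs) enter clinical practice without a trial, and routine records seldom show who followed them. Grolleau, Petit and Porcher [1] proposed to evaluate such *partially implemented* ITRs through a mixture of experts [2]. One expert is the rule, the other is usual care, and the gating network is the probability of implementation. They proved identifiability for logistic networks with continuous covariates and fitted the model by EM. They left two questions open. Does EM find the truth, perhaps because the likelihood is concave under suitable conditions? Can the logistic networks be replaced by nonparametric ones?

We answer both questions by modeling implementation on the odds scale. The likelihood need not be concave on this scale either. However, moving the parameter in a straight line toward the truth improves the fit at every covariate value at once. This property does not depend on the rule, on the covariate distribution or on the number of experts. We use it to prove finite-sample guarantees for all stationary points (Theorem 1) and for the EM iterates (Theorems 2 and 3) in bounded convex classes with finite entropy integrals. The odds scale also makes identification a linear problem. This yields a necessary and sufficient condition on the rule (Theorem 4) and, under further regularity, efficient estimators (Theorem 5).

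Convergence results for EM in mixtures of experts typically require a start in a region where the likelihood is concave in a suitable sense [3,4]. Global results rely on a model for the covariates. Makkuva et al. [5] use Gaussian covariates and first recover the experts by moments. Candocia et al. [6] use well-separated Gaussian clusters and a least-squares warm start. These works address high dimensions, which we do not. Bad local maxima occur already in Gaussian mixtures [7]. For mixtures with one known component, Deb et al. [8] bound the risk of estimators whose likelihood exceeds that of the truth, and note that their algorithms may miss the global maximum. We know of no earlier guarantee for jointly fitted gates and experts that holds for arbitrary starting points and covariate distributions.

With covariate-free gates, the likelihood is concave in the mixing distribution [9], and EM is covered by Csiszár and Tusnády [10]. Our results are counterparts of that theory without concavity. The closest geometric argument is that of Hardt, Ma and Recht [11] for rational transfer functions. Clearing a denominator to obtain linearity is used in self-calibration [12] and in the analysis of softmax gates [13]. Our bounded transform of the likelihood ratio follows van de Geer [14] and Baraud and Birgé [15].

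Section 2 introduces the models and estimands. Section 3 states the results, Section 4 applies them to specific classes, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Setup and evaluation metrics

### 2.1 A probability model for the data generating mechanism

We observe $n$ independent copies of $(X,A,Y)$, where $X$ denotes covariates, $A\in\{0,1\}$ the treatment and $Y\in[0,1]$ the outcome. A known ITR $r(X)\in\{0,1\}$ is implemented with probability $\rho(X)$. Otherwise the patient receives usual care and is treated with probability $\pi_0(X)$, written $\pi^{s=0}$ in [1]. Implementation is not recorded. Under the exclusion restriction, exchangeability and overlap assumptions of [1], the propensity score is $\pi=\rho r+(1-\rho)\pi_0$. Writing $o=\rho/(1-\rho)$ for the odds of implementation and $m=1+o$, this reads
$$m(\pi-r)=\pi_0-r. \tag{1}$$

### 2.2 Estimands of interest

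Let $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$ and $\tau=\mu_1-\mu_0$. The three estimands of [1] all have the form
$$\Psi=\mathbb E[c(X)\tau(X)].$$
The contrast is $c=r-\pi_0$ for the Average Rule Effect (ARE), $c=\pi-\pi_0$ for the Average Implementation Effect (AIE), and $c=r-\pi$ for the Maximal Implementation Gain (MIG).

### 2.3 Convex classes of mixtures of experts

Our results on the likelihood hold more generally. Let $A$ have conditional density $p^*(a\mid x)$ with respect to any $\sigma$-finite measure $\nu$. A nonnegative function $N(x,a)$ defines
$$\bar N(x)=\int N(x,a)\,d\nu(a),\qquad p_N(a\mid x)=N(x,a)/\bar N(x).$$
Given a class $\mathcal N$ of such functions, let $H(u)$ be the logarithm of the smallest number of brackets of $L^2(P_X\otimes\nu)$-width at most $u$ that cover $\{\sqrt N:N\in\mathcal N\}$. Its entropy integral is $J(\sigma)=\int_0^\sigma\sqrt{1+H(u)}\,du$. We assume throughout that suprema are measurable.

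**Assumption 1 (convex class).** The class $\mathcal N$ is convex, $1\le\bar N\le M$ for all its members, and $J(1)<\infty$.

Convexity holds in the following two situations.

**A. One known expert.** Here $N(x,a)=o(x)f_{\rm known}(a\mid x)+f(a\mid x)$, where the odds $o$ and the density $f$ range over convex classes. For an ITR, $f_{\rm known}=\mathbb 1\{a=r(x)\}$, $f$ is Bernoulli$(\pi_0)$, and $\bar N=m$.

**B. Arbitrarily many unknown experts.** Here
$$N_G(x,a)=\int w_s(x)f_s(a\mid x)\,dG(s),\qquad 1\le w_s\le M,$$
where the $f_s$ are densities and $G$ ranges over all probability measures on the labels $s$. Taking $w_s(x)\propto\exp(\gamma_s^Tx)$ gives softmax gating.

We measure accuracy by the Hellinger distance, $d^2(p,p')=\mathbb E\int(\sqrt p-\sqrt{p'})^2d\nu$. Let $\varepsilon_n>0$ satisfy $J(\varepsilon_n)\le\sqrt n\,\varepsilon_n^2$. This is the usual entropy equation for the rate of a global maximum likelihood estimator [14]. Fix any $N^\circ\in\mathcal N$ and $z\ge1$, and put
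$$\delta^2=d^2(p^*,p_{N^\circ})+\varepsilon_n^2+z/n. \tag{2}$$
The first term allows for misspecification. It vanishes if $N^\circ$ is the truth.

## 3 Inference

### 3.1 Stationary points of the likelihood

Let $P_n$ denote the sample mean and $\ell_n(N)=P_n\log p_N$. We only consider points, including starting points, at which $\ell_n$ is finite. The derivative of $\ell_n$ at $N$ toward $N'$ is
$$D_n(N,N')=P_n\Big[\frac{N'(X,A)}{N(X,A)}-\frac{\bar N'(X)}{\bar N(X)}\Big].$$
Define $\operatorname{gap}(N)=\sup_{N'\in\mathcal N}D_n(N,N')\ge0$, and call $N$ *stationary* if its gap is zero. Every local maximum is stationary. The following lemma contains the main idea.

**Lemma 1.** *For $\lambda\in[0,1]$,*
$$p_{(1-\lambda)N+\lambda N'}=(1-\lambda_x)p_N+\lambda_xp_{N'},\qquad \lambda_x=\frac{\lambda\bar N'(x)}{(1-\lambda)\bar N(x)+\lambda\bar N'(x)}.$$
*If $p_{N'}=p^*$ and $p_N>0$, then*
$$\mathbb E\,D_n(N,N')=\mathbb E\Big[\frac{\bar N'(X)}{\bar N(X)}\int\frac{(p^*-p_N)^2}{p_N}\,d\nu\Big].$$

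Both identities follow by substituting $N=\bar Np_N$ and $N'=\bar N'p_{N'}$. Along a segment toward the truth, the fitted distribution moves at a speed that depends on $x$. This can destroy concavity, but the direction is correct at every $x$.

**Theorem 1.** *Under Assumption 1, with probability at least $1-e^{-z}$, simultaneously for all $N\in\mathcal N$,*
$$d^2(p^*,p_N)\le4M\operatorname{gap}(N)+C\delta^2,$$
*where $C$ depends only on $M$. In particular, every stationary point has squared error at most $C\delta^2$.*

The proof is in Appendix B. Identifiability is not required.

### 3.2 The EM algorithm

#### 3.2.1 Finitely many latent classes

Suppose that $N=\sum_sN_s$ is a finite sum of nonnegative components, and that the vector $(N_s)_s$ ranges over a convex set. Situation A has two components. The E-step computes $h_{is}=N_s(X_i,A_i)/N(X_i,A_i)$. The M-step maximizes
$$Q(N'\mid N)=n^{-1}\sum_{i,s}h_{is}\log\{N'_s(X_i,A_i)/\bar N'(X_i)\}.$$
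For an ITR, this is Algorithm 1 of [1] with convex classes in place of the logistic ones. Linearizing the logarithm of the normalizer, as in [16], gives the concave function
$$\tilde Q(N'\mid N)=n^{-1}\sum_i\Big[\sum_sh_{is}\log\frac{N'_s(X_i,A_i)}{N_s(X_i,A_i)}-\frac{\bar N'(X_i)}{\bar N(X_i)}+1\Big].$$
By Jensen's inequality and $\log y\le y-1$,
$$\ell_n(N')-\ell_n(N)\ge Q(N'\mid N)-Q(N\mid N)\ge\tilde Q(N'\mid N).$$
We call $(N^t)_{t\ge0}$ an *EM sequence* if
$$\ell_n(N^{t+1})-\ell_n(N^t)\ge\tfrac12\sup_{N'\in\mathcal N}\tilde Q(N'\mid N^t). \tag{3}$$
Exact EM satisfies (3). So does approximate maximization of $\tilde Q$, in which case every iteration is a convex program.

**Assumption 2 (overlap).** There is $R\ge1$ such that $N'_s\le RN_s$ for all $N,N'\in\mathcal N$ and all $s$.

For an ITR, this holds if the candidate values of $\rho$ and $\pi_0$ are uniformly bounded away from 0 and 1.

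**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-e^{-z}$, every EM sequence, from every starting point, satisfies*
$$d^2(p^*,p_{N^t})\le C(\delta^2+1/t)\qquad\text{for all }t\ge1,$$
*where $C$ depends only on $M$ and $R$.*

The proof is in Appendix C. It also shows that if an iteration increases $\ell_n$ by at most $(Rn)^{-2}$, then the point it started from has gap at most $\sqrt8/n$. Theorem 1 then bounds the error of that point with a constant free of $R$.

#### 3.2.2 Arbitrarily many unknown experts

Assumption 2 fails in situation B, because mixing weights can be arbitrarily small. We therefore use another data augmentation, modeled on Turnbull's algorithm for truncated data [17]. Given $X$, draw labels from $G$, and accept label $s$ with probability $w_s(X)/(2M^2)$. The first accepted expert generates $A$, which then has density $p_{N_G}$.

Treat all the draws as missing data. Their posterior expected counting measure, averaged over the sample, is
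$$\{D_n(N_G,w_sf_s)+2M^2P_n(1/\bar N_G)\}\,dG(s).$$
The M-step normalizes this measure, so the EM update is
$$dG_{t+1}(s)=\{1+\eta_tD_n(N_{G_t},w_sf_s)\}\,dG_t(s),\qquad\eta_t=\frac1{2M^2P_n(1/\bar N_{G_t})}. \tag{4}$$
Write $p_t=p_{N_{G_t}}$. For conditional densities, the Kullback–Leibler divergence $\mathrm{KL}$ is averaged over $X$.

**Theorem 3.** *Consider situation B, with $N^\circ=N_{G^\circ}$.*

*(i) If $p^*=p_{N^\circ}$ and (4) is run with population means, then for all $t\ge1$,*
$$\mathrm{KL}(p^*\Vert p_t)\le2M^3\,\mathrm{KL}(G^\circ\Vert G_0)/t.$$

*(ii) Suppose that Assumption 1 holds and that $f_s\le Rf_{s'}$ for all $s,s'$. With probability at least $1-e^{-z}$, the sample algorithm (4) satisfies, for all $G_0$ and $t\ge1$,*
$$d^2(p^*,p_t)\le C\{\delta^2+\mathrm{KL}(G^\circ\Vert G_0)/t\},$$
*where $C$ depends only on $M$ and $R$.*

The proof is in Appendix D. With a uniform start on $K$ candidate experts that support $G^\circ$, the divergence $\mathrm{KL}(G^\circ\Vert G_0)$ is at most $\log K$.

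#### 3.2.3 Illustrative examples

*Convexity on the logit scale is not enough.* Let $X=2$ with probability $\epsilon$, and $X=\pm1$ with equal probabilities otherwise. Take $r=\mathbb 1\{X=2\}$, $1-\rho=\operatorname{expit}(\gamma x)$ and $\pi_0=\operatorname{expit}(\zeta x)$, with true values $\gamma^*\ne\zeta^*$. The values $\pi(\pm1)$ determine the sum and product of $\operatorname{expit}\gamma$ and $\operatorname{expit}\zeta$. For $\epsilon=0$, the expected log-likelihood therefore has exactly two maximizers, $(\gamma^*,\zeta^*)$ and $(\zeta^*,\gamma^*)$. This is the exchange symmetry discussed in [18]. For small $\epsilon>0$, a local maximum persists near the second point. It is spurious, because the exchange multiplies $1-\pi(2)$ by $e^{2(\zeta^*-\gamma^*)}$.

*The odds scale does not make the likelihood concave.* Take two patients who were both treated against the rule, with $\pi_0=1/2$ and $(m(X_1),m(X_2))=(2+\lambda,3-\lambda)$ for $\lambda\in[0,1]$. The likelihood $1/\{4(2+\lambda)(3-\lambda)\}$ has a strict local maximum at each endpoint.

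### 3.3 Partially implemented ITRs

From now on in this section, $\rho$, $m$, $\pi_0$ and $\pi$ denote the true functions, and $\|\cdot\|$ is the $L^2(P_X)$ norm.

**Assumption 3 (networks).** The true odds and the true usual care belong to convex classes $\mathcal O$ and $\mathcal P$ with finite $L^2(P_X)$ bracketing entropy integrals. Their members take values in $[c_0,1/c_0]$ and $[c_0,1-c_0]$ respectively, for some $c_0>0$.

This implies Assumptions 1 and 2. Since $\sqrt N$ is Lipschitz in $(o,\pi_0)$, we may compute $\varepsilon_n$, up to a constant, from the sum of the entropies of $\mathcal O$ and $\mathcal P$.

**Corollary 1.** *Suppose that Assumption 3 holds with $\mathcal O$ and $\mathcal P$ closed in $L^2(P_X)$. Suppose that all pairs in $\mathcal O\times\mathcal P$ that reproduce $\pi$ give the same value of $\Psi$, and that $P_n|\hat\tau-\tau|=o_P(1)$. If $\hat c$ is computed from any EM sequence after $t_n\to\infty$ iterations, then $P_n(\hat c\hat\tau)\to\Psi$ in probability.*

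#### 3.3.1 Nonparametric identification

As in [1], let implementation depend on a subset $W$ of the covariates and usual care on a subset $Z$. The subsets may overlap. In the *nonparametric model*, $\rho(W)$ and $\pi_0(Z)$ are arbitrary measurable functions bounded away from 0 and 1, and the conditional law of the outcome is unrestricted.

We call the rule *separable* if there are functions $u(W)$ and $v(Z)$, with values in $\{-1,0,1\}$ and not almost surely zero, such that
$$\{1-2r(X)\}\,u(W)=v(Z)\quad\text{almost surely}. \tag{5}$$
In words, there is a subpopulation that can be recognized from $W$ alone and from $Z$ alone, on which $r$ is the exclusive-or of a function of $W$ and a function of $Z$. For discrete covariates, this says that a signed bipartite graph has a balanced component in the sense of Harary [19]. The condition involves only the rule and the law of $X$.

**Theorem 4.** *Fix the law of $X$. The following are equivalent.*

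*(i) The rule is not separable.*

*(ii) The pair $(\rho,\pi_0)$ is identified at every point of the nonparametric model.*

*(iii) The ARE, or equivalently the AIE, is identified at every point of that model.*

Corollary 1 and Theorem 4 are proved in Appendix E.

For example, let $(W,Z)$ have a positive density on $[0,1]^2$ and let $r=\mathbb 1\{W+Z>1\}$. Equation (5) would force $|u|=|v|=1$. Almost all sections $w\mapsto1-2r(w,z)$ would then agree up to sign, which is false. The effect of this deterministic rule is thus identified without any continuity assumption.

In contrast, a rule that is a function of $Z$ is separable. Multiplying $m$ and $\pi_0-r$ by a constant close to 1 then preserves (1) and rescales the ARE. This is the case in the simulations and in the SOFA application of [1], so unrestricted networks cannot be used there.

#### 3.3.2 Efficient estimation

**Assumption 4 (stable identification).** One of the following holds.

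(a) The rule is not separable, and the law of $(W,Z)$ has a square-integrable density with respect to the product of its marginals.

(b) The probability $\mathbb P\{r(X)=1\mid W,Z\}$ is bounded away from 0 and 1.

The density condition in (a) is the compactness condition of Breiman and Friedman [20]. Condition (b) allows $W=Z$, provided that the rule uses additional information.

For $\xi=(\xi_1(W),\xi_2(Z))$, define
$$T\xi=(\pi-r)\xi_1-\xi_2,\qquad V=m^2\pi(1-\pi).$$
Let $\dot c(\xi)$ be the derivative of $c$ when $(m,\pi_0)$ moves in the direction $\xi$. By (1), it equals $-\xi_2$ for the ARE, $-\xi_2-T\xi/m$ for the AIE, and $T\xi/m$ for the MIG. Let $\xi^*$ minimize, over square-integrable $\xi$, the mean of
$$L(\xi)=(T\xi)^2/(2V)-\tau\,\dot c(\xi).$$
This is a Riesz regression in the sense of [21]. Appendix F shows that $\xi^*$ exists and is unique. Put $q=T\xi^*/V$ and
$$\varphi=c\,(\tau+U)-q\,m\,(A-\pi),\qquad U=\frac{A(Y-\mu_1)}{\pi}-\frac{(1-A)(Y-\mu_0)}{1-\pi}.$$

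The estimator is computed in four steps, without sample splitting.

1. Run $t_n$ EM iterations from any start to obtain $\hat m$ and $\hat\pi_0$, and hence $\hat\pi$ by (1).
2. Fit $\hat\mu_0$ and $\hat\mu_1$ by least squares in the two treatment groups.
3. Obtain $\hat\xi$ by minimizing $P_nL(\xi)$, with these estimates plugged in.
4. Return $\hat\Psi=P_n\hat\varphi$, where $\hat\varphi$ is the plug-in version of $\varphi$.

**Theorem 5.** *Suppose that Assumptions 3 and 4 hold, where $\mathcal O$ consists of functions of $W$ and $\mathcal P$ of functions of $Z$.*

*(i) There are constants $C$ and $\varrho<1$, depending on $c_0$ and the true law, such that with probability at least $1-e^{-z}$ every EM sequence satisfies, for all $t$,*
$$\|m^t-m\|^2+\|\pi_0^t-\pi_0\|^2\le C(\varrho^t+\varepsilon_n^2+z/n).$$

*(ii) Suppose also that steps 2 and 3 minimize, to within $1/n$, over fixed uniformly bounded classes with finite bracketing entropy integrals that contain $\mu_0$, $\mu_1$ and $\xi^*$. If $t_n/\log n\to\infty$, then*
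$$\hat\Psi=P_n\varphi+o_P(n^{-1/2}).$$
*The function $\varphi-\Psi$ is the efficient influence function in the nonparametric model with unknown covariate law. The sample variance of $\hat\varphi$ consistently estimates its variance.*

The proof is in Appendix F.

## 4 Applications to specific classes

We use three standard entropy bounds. A Hölder ball of smoothness $\beta$ on a $k$-dimensional cube has entropy $O(u^{-k/\beta})$. Bounded monotone functions on the line have bracketing entropy $O(1/u)$ [22, Section 2.7]. Functions that are holomorphic and uniformly bounded on a fixed complex neighborhood of the cube have entropy $O(\log^{k+1}(1/u))$ in the supremum norm on the cube [23].

### 4.1 Smooth and monotone networks

Let the classes in Assumption 3 be Hölder balls, restricted to the stated ranges, with smoothness $\beta_j>k_j/2$ in dimension $k_j$. By Theorem 2, $n$ iterations of EM from any start estimate $\pi$ at the rate $\max_jn^{-\beta_j/(2\beta_j+k_j)}$. This is the usual minimax rate for regression over the larger class.

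Theorem 1 also covers the two-groups model of [8] with uniform null $p$-values, a nonincreasing alternative density with a fixed bound, and a monotone signal proportion that is at least $1/M$. The odds are then monotone, so the class is convex. Under correct specification, all local maxima converge in Hellinger distance at rate $n^{-1/3}$.

### 4.2 The logistic ITR model

Suppose that the logistic model of [1] holds, with bounded covariates and known compact parameter sets. Let $\mathcal O$ consist of all mixtures of the functions $\exp(\gamma^Tx)$, and $\mathcal P$ of all mixtures of the functions $\operatorname{expit}(\zeta^Tx)$. These classes are compact and satisfy Assumption 3, by the third entropy bound.

Assume that the support of $X$ contains an open ball on which $r=0$ and another on which $r=1$. The analytic continuation argument of [1] applies to the enlarged classes. The first ball determines $\pi_0/m$ everywhere, the second determines $(1-\pi_0)/m$, and their sum is $1/m$. By Corollary 1, EM on the enlarged classes estimates the ARE and the AIE consistently from every start, given a consistent $\hat\tau$.

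### 4.3 Softmax mixtures of logistic experts

Let $X\in[-1,1]^k$. Let $s=(\gamma,\zeta)$ range over a bounded cube, with $w_s\propto\exp(\gamma^Tx)$ and $f_s$ equal to Bernoulli$(\operatorname{expit}\zeta^Tx)$, intercepts included. Suppose that the truth is such a mixture, with any number of experts.

Start (4) from the uniform distribution on a grid of mesh $n^{-1/2}$. Rounding the true mixing distribution to this grid gives a $G^\circ$ with $d^2(p^*,p_{N^\circ})=O(1/n)$ and $\mathrm{KL}(G^\circ\Vert G_0)=O(\log n)$. Theorem 3(ii) and the third entropy bound show that, after $n$ iterations,
$$d^2(p^*,p_n)=O_P\big((\log n)^{k+1}/n\big).$$
The bound is uniform over covariate laws and mixing distributions, and needs no separation between experts. For fixed $k$, the number of arithmetic operations is polynomial in $n$.

## 5 Discussion

Concavity is more than EM needs. In the classes studied here the sample likelihood may have several local maxima, but all of them obey the same error bound. We do not claim that EM finds the highest one.

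Our results have limitations. The constants depend on $M$, which is exponential in the range of the gating logits. Algorithm (4) reweights fixed experts, so its grid grows exponentially with the dimension. The results do not cover EM with a fixed number of parametric experts, or nonconvex classes such as networks of fixed width. Theorem 5 requires a non-separable rule and regularity of $\xi^*$. For separable rules we obtain only consistency of the estimands, and only when the chosen classes identify them. Finally, the causal interpretation rests on the assumptions of [1] and on a correct choice of $W$ and $Z$.

# Supplementary material

Write $p^\circ=p_{N^\circ}$ and $d_N=d(p^\circ,p_N)$. Let $P$ and $P^\circ$ be the laws with covariate marginal $P_X$ and conditional densities $p^*$ and $p^\circ$. Define
$$\omega_N=\bar N^\circ/\bar N\in[1/M,M],\qquad\psi_N=\frac{p^\circ-p_N}{p^\circ+p_N}\in[-1,1],$$
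with $0/0=0$. Constants $C$ may change from line to line. We assume $\delta\le1$, since the finite-sample bounds are otherwise trivial. Replacing $z$ by $z$ plus a constant lets us intersect a fixed number of events of probability $1-e^{-z}$.

## A Uniform deviation bounds

We use two published inequalities. Consider a class with $|f|\le K$, $Pf^2\le\sigma^2$ and $L^2(P)$ bracketing entropy integral $J_{\mathcal F}$. Let $\mathcal Z=\sup_f|(P_n-P)f|$. By [22, Lemma 3.4.2],
$$\mathbb E\mathcal Z\le Cn^{-1/2}J_{\mathcal F}(\sigma)\{1+KJ_{\mathcal F}(\sigma)/(\sigma^2\sqrt n)\}.$$
By Talagrand's inequality [24], $\mathcal Z\le C(\mathbb E\mathcal Z+\sigma\sqrt{y/n}+Ky/n)$ with probability at least $1-e^{-y}$.

**Lemma A1.** *Let $|f_\theta|\le K$ and $Pf_\theta^2\le K^2d_\theta^2$. Suppose that the $L^2(P)$ bracketing entropy of $\{f_\theta\}$ at width $Ku$ is at most $KH(u)$. For each $\kappa>0$, with probability at least $1-e^{-z}$,*
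$$|(P_n-P)f_\theta|\le\kappa d_\theta^2+C(K,\kappa)\delta^2\qquad\text{for all }\theta.$$

*Proof.* Since $J(\sigma)/\sigma$ is nonincreasing, $J(\sigma)\le\sqrt n\,\sigma\varepsilon_n$ for $\sigma\ge\varepsilon_n$. For such $\sigma$, the two inequalities give, with probability at least $1-e^{-y}$,
$$\sup_{d_\theta\le\sigma}|(P_n-P)f_\theta|\le C(\sigma\varepsilon_n+\sigma\sqrt{y/n}+y/n). \tag{A1}$$
Apply this with $\sigma=2^j\delta$ and $y=z+j+1$ for $j\ge0$. The failure probabilities sum to less than $e^{-z}$. The right-hand side is at most $C(j+2)2^j\delta^2\le\kappa4^{j-1}\delta^2+C(K,\kappa)\delta^2$. For each $\theta$, use the smallest $j$ with $d_\theta\le2^j\delta$. ∎

**Lemma A2.** *Under Assumption 1, each statement below holds with probability at least $1-e^{-z}$. The constants depend only on $M$, $K$ and $\kappa$.*

*(a) Let $f_N=F(\omega_N,\psi_N)$, where $F$ is $K$-Lipschitz and $|F(\omega,\psi)|\le K|\psi|$ on the range of its arguments. Then $|(P_n-P^\circ)f_N|\le\kappa d_N^2+C\delta^2$ for all $N$.*

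*(b) Let $f_{N,N'}=F(\omega_N,\psi_N,\omega_{N'},\psi_{N'})$, where $F$ is $K$-Lipschitz and bounded by $K$ on that range. Then $|(P_n-P^\circ)f_{N,N'}|\le C\delta$ for all $N,N'$.*

*Proof.* We first replace $P^\circ$ by $P$. The inequality $(p^\circ-p_N)^2\le2(p^\circ+p_N)(\sqrt{p^\circ}-\sqrt{p_N})^2$ gives $P^\circ\psi_N^2\le2d_N^2$. Also,
$$|p^*-p^\circ|\le(\sqrt{p^*}-\sqrt{p^\circ})^2+2\sqrt{p^\circ}\,|\sqrt{p^*}-\sqrt{p^\circ}|.$$
By Cauchy–Schwarz, $|(P-P^\circ)f_N|\le C(\delta^2+\delta d_N)$ and $|(P-P^\circ)f_{N,N'}|\le C\delta$.

Next, let $B=\{0<p^*\le4p^\circ\}$. Outside $B$ we have $\sqrt{p^*}\le2|\sqrt{p^*}-\sqrt{p^\circ}|$, so $P(B^c)\le4\delta^2$. By Bernstein's inequality, $P_n(B^c)\le C\delta^2$ with probability at least $1-e^{-z}$. Multiplying our bounded functions by $\mathbb 1_B$ therefore changes $(P_n-P)f$ by at most $C\delta^2$. Moreover, $P(f_N^2\mathbb 1_B)\le4P^\circ f_N^2\le Cd_N^2$.

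It remains to bound the entropy. Let $\sqrt N$ and $\sqrt{N'}$ lie in a bracket whose pointwise width $b(x,a)$ has norm at most $u$. Put $\bar b=(\int b^2d\nu)^{1/2}$. The triangle inequality in $L^2(\nu)$ gives $|\bar N^{1/2}-\bar N'^{1/2}|\le\bar b$. Since both normalizers are at least 1,
$$|\omega_N-\omega_{N'}|\le2M\bar b,\qquad|\sqrt{p_N}-\sqrt{p_{N'}}|\le b+\sqrt{N'}\,\bar b.$$
The map $y\mapsto(1-y^2)/(1+y^2)$ is 2-Lipschitz, so
$$\sqrt{p^\circ}\,|\psi_N-\psi_{N'}|\le2|\sqrt{p_N}-\sqrt{p_{N'}}|.$$
Fix one $N'$ in each bracket. Then $|f_N-f_{N'}|\mathbb 1_B$ is bounded by
$$C\{\bar b+(b+\sqrt{N'}\,\bar b)/\sqrt{p^\circ}\}\mathbb 1_B,$$
which has $L^2(P)$ norm at most $Cu$, because $p^*\le4p^\circ$ on $B$. Thus $\{f_N\mathbb 1_B\}$ has entropy at most $H(u)$ at width $Cu$. The class in (b) likewise has entropy at most $2H(u)$.

Part (a) now follows from Lemma A1 and $\delta d_N\le\kappa' d_N^2+\delta^2/(4\kappa')$ with $\kappa'$ small. Part (b) follows from (A1) with $d_\theta\equiv\sigma=1$ and $y=z$. ∎

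**Lemma A3.** *Suppose in addition that $p^\circ/R'\le p_N\le R'p^\circ$ for all $N$. With probability at least $1-e^{-z}$, for all $N$,*
$$\tfrac12d_N^2-C\delta^2\le\ell_n(N^\circ)-\ell_n(N)\le C(d_N^2+\delta^2),$$
*where $C$ depends only on $M$ and $R'$.*

*Proof.* Here $\psi_N$ is bounded away from $\pm1$. Lemma A2(a), with $\kappa=1/2$, therefore applies to $\log(p^\circ/p_N)=\log\{(1+\psi_N)/(1-\psi_N)\}$. The $P^\circ$-mean of this function satisfies
$$d_N^2\le\mathrm{KL}(p^\circ\Vert p_N)\le\mathbb E\int\frac{(p^\circ-p_N)^2}{p_N}d\nu\le(1+\sqrt{R'})^2d_N^2.\qquad∎$$

## B Proof of Theorem 1

For $y\ge0$ we have $y-1\ge2(y-1)/(y+1)$. Hence
$$D_n(N,N^\circ)=P_n[\omega_N(p^\circ/p_N-1)]\ge P_n(2\omega_N\psi_N).$$
Write $2p^\circ=(p^\circ+p_N)+(p^\circ-p_N)$. Since $\omega_N$ depends only on $x$ and both densities integrate to one,
$$P^\circ(2\omega_N\psi_N)=\mathbb E\Big[\omega_N\int\frac{(p^\circ-p_N)^2}{p^\circ+p_N}d\nu\Big]\ge\frac{d_N^2}M.$$
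Lemma A2(a) with $\kappa=1/(2M)$ gives, for all $N$,
$$\operatorname{gap}(N)\ge D_n(N,N^\circ)\ge\frac{d_N^2}{2M}-C\delta^2. \tag{B1}$$
The theorem follows from $d^2(p^*,p_N)\le2d_N^2+2\delta^2$. ∎

## C Proof of Theorem 2

Fix $N$ and $N'$. Where $h_{is}>0$, let $y_{is}=N'_s(X_i,A_i)/N_s(X_i,A_i)\in[0,R]$. By Assumption 2, $N'_s$ vanishes wherever $N_s$ does. Hence $\sum_sh_{is}y_{is}=N'(X_i,A_i)/N(X_i,A_i)$.

We have $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. For $0\le\lambda\le1/2$, it follows that
$$\tilde Q(N+\lambda(N'-N)\mid N)\ge\lambda D_n(N,N')-\frac{\lambda^2}n\sum_{i,s}h_{is}(y_{is}-1)^2. \tag{C1}$$
The subtracted term is at most $\lambda^2R^2$, and $D_n(N,N')\le R$. When $D_n(N,N')>0$, take $\lambda=D_n(N,N')/(2R^2)$. Taking the supremum over $N'$ and using (3), we obtain
$$\ell_n(N^{t+1})-\ell_n(N^t)\ge\operatorname{gap}(N^t)^2/(8R^2). \tag{C2}$$
This proves the remark that follows the theorem.

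Assumption 2 implies the hypothesis of Lemma A3 with $R'=R^2$. By that lemma and (B1), there is a constant $C_1$ such that
$$e_t:=\ell_n(N^\circ)-\ell_n(N^t)-C_1\delta^2\le C_1\operatorname{gap}(N^t).$$
The sequence $e_t$ is nonincreasing. Suppose that $e_t>0$ and put $C_2=8R^2C_1^2$. For all $j<t$, (C2) gives $e_{j+1}\le e_j-e_j^2/C_2$, and so $1/e_{j+1}\ge1/e_j+1/C_2$. In every case, therefore, $e_t\le C_2/t$.

The lower bound in Lemma A3 gives $d_{N^t}^2\le C(\delta^2+1/t)$, and the triangle inequality concludes the proof. None of the events used depends on the EM sequence. ∎

## D Proof of Theorem 3

We may assume $\mathrm{KL}(G^\circ\Vert G_0)<\infty$. Fix $t$, and write $G=G_t$, $N=N_G$, $\eta=\eta_t$ and $g(s)=D_n(N,w_sf_s)$. We have
$$\frac1{2M^2}\le\eta\le\frac1{2M},\qquad 1+\eta g\ge\frac12,\qquad\int g\,dG=0.$$
Thus all iterates are probability measures equivalent to $G_0$. In particular, $p_N>0$ wherever $p^\circ>0$.

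**Monotonicity.** Put $\beta(s)=P_n(w_s/\bar N)\le M$, so that $g+\beta\ge0$. Apply Jensen's inequality to the numerator of $p_{t+1}/p_t$ and $\log(1+y)\le y$ to its denominator. Then use $\log(1+y)\ge y/(1+y)$. This gives
$$P_n\log\frac{p_{t+1}}{p_t}\ge\int\{(g+\beta)\log(1+\eta g)-\eta\beta g\}\,dG\ge\int\frac{\eta g^2(1-\eta\beta)}{1+\eta g}\,dG\ge0.$$
The same argument applies to the population algorithm.

**The potential.** Summing over iterations,
$$\sum_{j<t}\int\log\frac{dG_{j+1}}{dG_j}\,dG^\circ=\int\log\frac{dG_t}{dG_0}\,dG^\circ\le\mathrm{KL}(G^\circ\Vert G_0). \tag{D1}$$

Let $g^\circ$ be $g$ with $P_n$ replaced by $P^\circ$. For fixed $s$, consider the probability distribution that gives weight $\eta(w_sf_s/\bar N)\,dP_X\,d\nu$ to the value $p^\circ/p_N$, and the remaining weight to the value 1. The remaining weight is at least $1/2$, and the mean of this distribution is $1+\eta g^\circ(s)$. By Jensen's inequality, for $G^\circ$-almost every $s$,
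$$\log\{1+\eta g^\circ(s)\}\ge\eta\,\mathbb E\Big[\frac{w_s}{\bar N}\int f_s\log\frac{p^\circ}{p_N}\,d\nu\Big].$$
Integrate with respect to $G^\circ$. This is legitimate because the negative part of $p^\circ\log(p^\circ/p_N)$ is at most $p_N$. The divergence is nonnegative at each $x$, so
$$\int\log(1+\eta g^\circ)\,dG^\circ\ge\eta\,\mathbb E\Big[\omega_N\int p^\circ\log\frac{p^\circ}{p_N}\,d\nu\Big]\ge\frac{\mathrm{KL}(p^\circ\Vert p_N)}{2M^3}. \tag{D2}$$

**Part (i).** Here $g=g^\circ$. By (D1) and (D2), $\sum_{j<t}\mathrm{KL}(p^*\Vert p_j)\le2M^3\,\mathrm{KL}(G^\circ\Vert G_0)$. By monotonicity, each term is at least $\mathrm{KL}(p^*\Vert p_t)$.

**Part (ii).** All densities in the model are now within a factor $R$ of each other, so $\psi_N$ is bounded away from $\pm1$. Let $e=g-g^\circ$. We need three bounds, each uniform in $G$.

First,
$$|g^\circ(s)|=\Big|\mathbb E\Big[\frac{w_s}{\bar N}\int\frac{f_s}{p_N}(p^\circ-p_N)\,d\nu\Big]\Big|\le2MRd_N.$$
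Second, the integrand of $D_n(N,N')$ is
$$\frac{\omega_N}{\omega_{N'}}\Big\{\frac{(1+\psi_N)(1-\psi_{N'})}{(1-\psi_N)(1+\psi_{N'})}-1\Big\}.$$
Since $w_sf_s\in\mathcal N$, Lemma A2(b) gives $\sup_s|e(s)|\le C\delta$. Third, by Lemma A2(a),
$$\int e\,dG^\circ=(P_n-P^\circ)\frac{2\omega_N\psi_N}{1-\psi_N}\ge-\kappa d_N^2-C\delta^2.$$

By concavity of the logarithm, and because $1+\eta g\ge1/2$ and $\eta\le1/2$,
$$\log(1+\eta g)-\log(1+\eta g^\circ)\ge\frac{\eta e}{1+\eta g}\ge\eta e-|e|(|g^\circ|+|e|).$$
Integrate with respect to $G^\circ$, and use (D2), $\mathrm{KL}\ge d^2$ and the three bounds. For $\kappa$ small enough,
$$\int\log(1+\eta g)\,dG^\circ\ge\frac{d_N^2}{2M^3}-\kappa d_N^2-C\delta d_N-C\delta^2\ge\frac{d_N^2}{4M^3}-C\delta^2.$$
By (D1), some $j<t$ therefore satisfies $d^2(p^\circ,p_j)\le4M^3\,\mathrm{KL}(G^\circ\Vert G_0)/t+C\delta^2$. Monotonicity and Lemma A3 give $d^2(p^\circ,p_t)\le C\{d^2(p^\circ,p_j)+\delta^2\}$. The triangle inequality concludes the proof. ∎

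## E Identification results

**Proof of Corollary 1.** The set $\mathcal O\times\mathcal P$ is closed and totally bounded, hence compact. The propensity score and $\Psi$ are continuous functions on it. By Theorem 2, $\|\hat\pi-\pi\|\to0$ in probability. By compactness, the fitted pair then approaches the set of pairs that reproduce $\pi$, so $P(\hat c\tau)\to\Psi$. Finite bracketing numbers give $(P_n-P)(\hat c\tau)\to0$. Finally, $|P_n\{\hat c(\hat\tau-\tau)\}|\le P_n|\hat\tau-\tau|$. ∎

**Proof of Theorem 4.** By (1), $\pi-r$ has the sign of $1-2r$. If $T\xi=0$, then $u=\operatorname{sign}\xi_1$ and $v=\operatorname{sign}\xi_2$ satisfy (5). For a non-separable rule, therefore,
$$T\xi=0\ \Longrightarrow\ \xi=0. \tag{E1}$$
For any candidate $(m',\pi_0')$ with propensity score $\pi'$, equation (1) also gives
$$T(m'-m,\pi_0'-\pi_0)=m'(\pi-\pi'). \tag{E2}$$
Thus (i) implies (ii), which in turn implies (iii). The ARE and the AIE differ by the MIG, which is always identified.

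Conversely, suppose that (5) holds. For $|\lambda|\le1/4$, set
$$m_\lambda=2\{1+\lambda u(W)\},\qquad\pi_{0,\lambda}=\{1+\lambda v(Z)\}/2.$$
Then $\pi_{0,\lambda}-r=(1-2r)m_\lambda/4$, so $\pi=r+(1-2r)/4$ for every $\lambda$. Take Bernoulli potential outcomes with means $\mu_a=1/2+av(Z)/4$. Generate them, the implementation indicator and the usual-care treatment independently given $X$, so that the causal assumptions hold. The law of $(X,A,Y)$ does not depend on $\lambda$, whereas the ARE has derivative $-\mathbb E[v^2]/8\ne0$. ∎

## F Proof of Theorem 5

**Step 1: stability.** We show that, for some $\kappa_0>0$,
$$\|T\xi\|\ge\kappa_0\|\xi\|,\qquad\text{where }\|\xi\|^2=\|\xi_1\|^2+\|\xi_2\|^2. \tag{F1}$$
Put $b=\pi-r$. By (1) and Assumption 3, $b_0\le|b|\le1$ for some $b_0>0$.

Under Assumption 4(a), the bilinear form $\mathbb E[b\xi_1\xi_2]$ has a square-integrable kernel, namely $\mathbb E[b\mid W,Z]$ times the density. It is therefore compact. If (F1) failed, there would be a weakly convergent sequence with $\|\xi^j\|=1$ and $T\xi^j\to0$. Its weak limit is zero by (E1), so $\mathbb E[b\xi_1^j\xi_2^j]\to0$. This contradicts $\|T\xi^j\|^2\ge b_0^2-2\mathbb E[b\xi_1^j\xi_2^j]$.

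Under Assumption 4(b), condition on $(W,Z)$. Then $b$ takes two values, $b_+\ge b_0$ and $b_-\le-b_0$, each with probability bounded below. Inequality (F1) follows from
$$2b_0|\xi_1|\le|b_+\xi_1-\xi_2|+|b_-\xi_1-\xi_2|,\qquad|\xi_2|\le|\xi_1|+|b_+\xi_1-\xi_2|.$$

The function $V$ is bounded above and away from zero. By (F1), $PL(\xi)$ is therefore a coercive quadratic. It has a unique minimizer $\xi^*$, characterized by
$$\mathbb E[q\,T\xi]=\mathbb E[\tau\,\dot c(\xi)]\qquad\text{for all }\xi. \tag{F2}$$

**Step 2: proof of (i).** Take $N^\circ$ to be the truth. For a candidate $N$ with parameters $(m',\pi_0')$, put $\xi_N=(m'-m,\pi_0'-\pi_0)$. By (E2) and (F1), $\|\xi_N\|\le Cd_N$. Lemma A1, applied to the bounded functions $|\xi_N|^2$, gives $P_n|\xi_N|^2\le C(d_N^2+\delta^2)$.

In (C1), take $N'=N^\circ$, so that $|y_{is}-1|\le|\xi_N(X_i)|/c_0$. By (3) and (B1),
$$2\{\ell_n(N^{t+1})-\ell_n(N^t)\}\ge\lambda\Big(\frac{d_{N^t}^2}{2M}-C\delta^2\Big)-C\lambda^2(d_{N^t}^2+\delta^2).$$
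Fix $\lambda>0$ small enough that the coefficient of $d_{N^t}^2$ is positive. Let $E_t=\ell_n(N^\circ)-\ell_n(N^t)$. The upper bound in Lemma A3 gives $E_{t+1}\le\varrho E_t+C\delta^2$ for some $\varrho\in(0,1)$. Since $E_0\le2\log R$, we have $E_t\le C(\varrho^t+\delta^2)$. The lower bound in Lemma A3 and $\|\xi_N\|\le Cd_N$ prove (i).

**Step 3: rates for the nuisance estimates.** Let $\varepsilon_n$ now be the smallest admissible value for the sum of the entropies of all the classes used. Since $J(\sigma)\to0$ as $\sigma\to0$, we have $\varepsilon_n=o(n^{-1/4})$. By (i), the errors of $\hat m$, $\hat\pi_0$ and $\hat\pi$ are $o_P(n^{-1/4})$.

The excess loss $\mathbb 1\{A=a\}\{(Y-\mu')^2-(Y-\mu_a)^2\}$ has mean at least $C^{-1}\|\mu'-\mu_a\|^2$ and second moment at most $C\|\mu'-\mu_a\|^2$. Its sample mean at $\hat\mu_a$ is at most $1/n$. Lemma A1 gives $\|\hat\mu_a-\mu_a\|=o_P(n^{-1/4})$.

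Write $\theta=(m,\pi_0,\mu_0,\mu_1)$, and let $L_{\theta'}$ be $L$ evaluated at nuisance value $\theta'$. Put $f_{\theta',\xi}=L_{\theta'}(\xi)-L_{\theta'}(\xi^*)$. On the ranges considered, $L$ has bounded first and second derivatives in the values of $(\theta',\xi)$. Thus $|f_{\theta',\xi}|\le C|\xi-\xi^*|$ and, by (F1) and (F2),
$$Pf_{\theta',\xi}\ge C^{-1}\|\xi-\xi^*\|^2-C\|\theta'-\theta\|\,\|\xi-\xi^*\|.$$
Since $P_nf_{\hat\theta,\hat\xi}\le1/n$, Lemma A1 gives $\|\hat\xi-\xi^*\|=o_P(n^{-1/4})$. The same rate follows for $\hat q$.

**Step 4: expansion.** Hold the estimated functions fixed when taking expectations. Then
$$\hat\tau+\mathbb E[\hat U\mid X]-\tau=(\hat\pi-\pi)\Big\{\frac{\hat\mu_1-\mu_1}{\hat\pi}+\frac{\hat\mu_0-\mu_0}{1-\hat\pi}\Big\},$$
whose $L^1$ norm is $o_P(n^{-1/2})$. Put $\tilde\xi=(\hat m-m,\hat\pi_0-\pi_0)$. By (E2), $\mathbb E[\hat m(A-\hat\pi)\mid X]=T\tilde\xi$. Also, $\hat c-c=\dot c(\tilde\xi)+O(|\tilde\xi|^2)$. Using (F2),
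$$\begin{aligned}P\hat\varphi-\Psi&=\mathbb E[\tau\,\dot c(\tilde\xi)]-\mathbb E[\hat q\,T\tilde\xi]+o_P(n^{-1/2})\\&=\mathbb E[(q-\hat q)\,T\tilde\xi]+o_P(n^{-1/2})=o_P(n^{-1/2}).\end{aligned}$$

The function $\hat\varphi$ is a Lipschitz function of finitely many members of bounded classes with finite bracketing entropy integrals. It therefore lies in a fixed bounded class with a finite bracketing entropy integral, which is Donsker [22, Section 2.5.2]. Since $P(\hat\varphi-\varphi)^2\to0$ in probability, $(P_n-P)(\hat\varphi-\varphi)=o_P(n^{-1/2})$. This proves the expansion. The uniform law of large numbers for the squared class proves consistency of the variance estimator.

**Step 5: efficiency.** Decompose
$$\varphi-\Psi=(c\tau-\Psi)+cU-qm(A-\pi).$$
The first two terms are the usual gradients of $\mathbb E[c\tau]$ with respect to the law of $X$ and the conditional law of $Y$. They lie in the tangent space because those laws are unrestricted.

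For bounded $\xi$, the path $(m,\pi_0)+\lambda\xi$ has score
$$-\frac{(A-\pi)\,T\xi}{m\pi(1-\pi)}.$$
Its covariance with $\varphi$ is $\mathbb E[q\,T\xi]$, which by (F2) is the derivative of $\Psi$ along the path. At $\xi=\xi^*$, this score equals the third term of the decomposition. Hence $\varphi-\Psi$ is a gradient that lies in the tangent space, so it is the efficient influence function. ∎
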